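\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof for Locally Private $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stemmer showed that Euclidean $k$-means and $k$-median can be approximated under local differential privacy, in a constant number of rounds, with $O(1)$ multiplicative error and $\tilde O(k\sqrt d\cdot n^{1/2+a})$ additive error, for every constant $a>0$. We give a short and elementary proof of this theorem. The algorithm projects the data to a small fraction of $\log k$ dimensions, grows a quadtree by splitting a fixed number of heaviest cells at each level, and clusters the noisy means of the leaves. The analysis needs no heavy-hitters protocol and no theorem on locality sensitive hashing or dimension reduction. It also gives slightly more: pure privacy, two rounds (one for constant success probability), and additive error $\tilde O(k^{1+a}\sqrt{nd})$.
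\end{abstract}

\noindent{\bf Keywords:} Local differential privacy, $k$-means, $k$-median, quadtrees, random projections.

\section{Introduction}

Given points $S=(x_1,\dots,x_n)$ in $\R^d$, the {\em $k$-means} problem asks for a set $C$ of $k$ centers minimizing $\sum_i\dist(x_i,C)^2$. The {\em $k$-median} problem is the same without the squares. We consider both in the {\em local model of differential privacy (LDP)}. Here each point belongs to a different user, and a server must find the centers from randomized messages that reveal little about their senders. Privacy forces an additive error on top of the usual multiplicative one, so the points are assumed to be bounded. In this introduction they lie in the unit ball.

The first algorithms in this model, by \citet{NS18} and \citet{KS18}, had additive error roughly $n^{2/3}$. The main theorem of \citet{Stemmer21} brings it down to $\tilde O(k\sqrt d\cdot n^{1/2+a})$ for any constant $a>0$, with constant multiplicative error and a constant number of rounds. The same paper shows that additive error $\Omega(\sqrt n)$ is unavoidable. Our purpose is to give a simple proof of the upper bound. Table~\ref{tbl} lists the guarantees of that paper and of the work that followed it.

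\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c||c|c|c|}
\hline
{\bf Reference} & {\bf \# Rounds} & {\bf Objectives} & {\bf Additive Error}\\
\hline\hline
\citet{Stemmer21} & $O(1)$ & means, median & $\tilde O(k\sqrt d\cdot n^{1/2+a})$\\ \hline
\citet{CGKM21} & 1 & means & $\tilde O(k^{O(1)}\sqrt{nd})$\\ \hline
\citet{CJN22} & 4 & means & $\tilde O(k^{1+a}\sqrt{nd})$\\ \hline
\citet{DHS24} & 1 & means, median & $\tilde O(k^{O(1)}\sqrt n+k\sqrt{nd})$\\ \hline\hline
This work & 1 & means, median & $\tilde O(k^{1+a}\sqrt{nd})$\\ \hline
\end{tabular}
\caption{\small LDP clustering with constant multiplicative error and constant success probability. The $\tilde O$ suppresses logarithms and privacy parameters. Where $a$ appears, the multiplicative error depends on it. For $k$-means, the two rows with $k^{O(1)}$ come arbitrarily close to the best non-private ratio.}\label{tbl}
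\end{table}

\subsection{Existing Techniques}

The usual plan is to replace $S$ by a private weighted set, and to cluster that set non-privately. Every weight is a count, so under LDP it carries an error of about $\sqrt n$. The difficulty is that these errors accumulate when the weighted set is large.

\citet{Stemmer21} works with a large set and makes the errors {\em relative}. Candidate centers are found at every scale by locality sensitive hashing, a heavy-hitters protocol, and averaging inside randomly rotated boxes. Users are then assigned to candidates by a rule that tracks which users created which candidate. Light candidates are deleted, the users are assigned again, and a chain of substitutes accounts for each deletion.

Later work keeps the set {\em small}. \citet{CGKM21} build a tree of lattice nets. They choose the number of nodes to expand at each level by a threshold search, whose analysis maintains a lower bound on the optimum. \citet{DHS24} instead analyze a noisy version of the recursive greedy algorithm of \citet{MP03}. Both rely on cost-preserving dimension reduction \citep{MMR19}, as does the one-round algorithm of \citet{CJN22}. All three lose a large power of $k$, so they do not imply Stemmer's bound for all $k$. The four-round algorithm of \citet{CJN22} reaches $k^{1+a}$ for $k$-means. It does so by combining dimension reduction, a randomly shifted hierarchy of cells, and locality sensitive hashing inside the cells.

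\subsection{Our Contributions}

We also keep the weighted set small. It is enough to find a partition of the data, with estimates for the size and the sum of each part, that meets two conditions.
\begin{description}
\item[Condition 1:] There are only $\tilde O(k^{1+a})$ parts.
\item[Condition 2:] Moving each point to the mean of its part costs $O(\OPT)$, up to the allowed additive error.
\end{description}
Each part then contributes noise $\tilde O(\sqrt{nd})$, and we can afford simply to add these errors up.

\paragraph{First Attempt.} Grow a quadtree from the top, splitting the $N$ heaviest cells at each level. In dimension $m$, only $2^{O(m)}k$ cells of a level are near an optimal center. Take $N$ to be this number. The $N$ heaviest cells hold at least as many points as the nearby ones, so the number of points left behind at a level is at most the number that are far from the optimal centers. Summing a geometric series gives Condition~2. However, Condition~1 fails, even after the standard reduction to $m=O(\log k)$ dimensions.

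\paragraph{Resolution.} We project to only $m\approx\frac a5\log_2 k$ dimensions, so that the factor $2^{O(m)}$ becomes $k^a$. The distortion is now a large constant, which is acceptable. Moreover, the projection is used only to form the parts, while the means are computed and clustered in $\R^d$. As a result we need just two facts about it. It does not collapse the $k$ optimal centers, by a volume bound, and it does not stretch the optimal cost, by Markov's inequality.

\begin{theorem}[informal]
For every constant $a>0$ there is a two-round, polynomial-time LDP algorithm for $k$-means and $k$-median that, with high probability, has multiplicative error $O(1)$ and additive error $\tilde O(k^{1+a}\sqrt{nd})$.
\end{theorem}

Theorem~\ref{thm:main} is the formal version. As we may assume $k<n$, it implies the theorem of \citet{Stemmer21}. That theorem lets the multiplicative constant depend on $a$ in an unspecified way. Our constant is $2^{O(1/a)}$, whereas locality sensitive hashing can give a polynomial dependence on $1/a$.

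\subsection{Related Work}

Most of our ingredients have appeared before. Refining a fixed number of heaviest cells per level, and charging the rest by a geometric series, is due to \citet{IP11} for sparse recovery in the plane. \citet{GHK23} made it private and applied it to planar $k$-median. Growing a tree from one round of reports on projected points, while estimating sums in the original space, follows \citet{CGKM21}, which is the closest work to ours; see also \citet{CJN22}. Noisy means of the leaves of a hash tree are used as a heuristic by \citet{CK21}. Trading dimension for a large distortion goes back at least to \citet{Mat90}, and controlling distances only among the optimal centers is an idea of \citet{CEMMP15}. That a ball meets $2^{O(m)}$ grid cells of comparable diameter is used by \citet{IM98}. Our contribution is the observation that these ideas, combined as above, already give the full theorem. We prove each of them in the form we need.

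\section{Preliminaries}

Fix $p\in\{1,2\}$, where $p=1$ is $k$-median and $p=2$ is $k$-means. For a finite set $W$ of points $y$ with weights $w_y\ge0$, let
$$\cost_W(C)=\sum_{y\in W}w_y\cdot\dist(y,C)^p,\qquad\text{where }\dist(y,C)=\min_{c\in C}\|y-c\|.$$
Let $\OPT_W(k)$ be the minimum over sets $C\subseteq\R^d$ of at most $k$ centers (smaller sets can be padded). The database $S$ has unit weights, and we abbreviate $\OPT=\OPT_S(k)$.

Until Theorem~\ref{thm:main}, the inputs lie in the unit ball $\BBB\subseteq\R^d$. Moving a center to the nearest point of $\BBB$ takes it no farther from any point of $\BBB$, so we take all centers in $\BBB$. Like the algorithm of \citet{Stemmer21}, ours ends with a call to a non-private algorithm.

\begin{theorem}[\citealp{JV01,MP03}]\label{thm:nonprivate}
There are an absolute constant $\gamma\geq1$ and a deterministic polynomial-time algorithm that, given a weighted set $W$, returns $k$ centers $K$ with $\cost_W(K)\le\gamma\cdot\OPT_W(k)$.
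\end{theorem}

We also use Hoeffding's inequality for sub-Gaussian variables \citep[Theorem~2.6.2 and Lemma~2.6.8]{Ver18}. If $X_1,\dots,X_n$ are independent and each $|X_i|$ is distributed as $|\NNN(0,1)|$, then for an absolute constant $c_0>0$ and all $t>0$,
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\big|\textstyle\sum_i(X_i-\E X_i)\big|>t\sqrt n\Big]\le2e^{-c_0t^2}.
\end{equation}
Running times count arithmetic operations on reals and random draws.

\subsection{Local Differential Privacy}

\begin{definition}[\citealp{DMNS06,KLNRS11}]
A protocol between a server and $n$ users is {\em $(\eps,\delta)$-LDP} if, for every user and every strategy of the remaining parties, the views $V,V'$ of those parties under any two inputs of that user satisfy $\Pr[V\in T]\le e^{\eps}\Pr[V'\in T]+\delta$ for all events $T$. When $\delta=0$ we write {\em $\eps$-LDP}.
\end{definition}

Privacy parameters add up when protocols are composed, adaptively or in parallel. Computation performed by the server on the messages costs no privacy.

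\subsubsection{Sums by Key}

The following standard tool is our only access to the data \citep[cf.][Lemma~13]{CGKM21}. It combines the random signs of \citet{BNST17} with a Gaussian version of the randomizer of \citet{DJW13}.

\begin{lemma}\label{lem:sums}
Let $0<\eps,\beta\le1$. Suppose user $i$ holds a key $u_i\in\{0,1\}^\ell$ and a vector $v_i\in\R^q$ with $\|v_i\|\le1$. There is a one-round $\eps$-LDP protocol after which the server can compute, for any key $u$, an estimate $\hat V(u)$ in time polynomial in $n,q,\ell$. With probability at least $1-\beta$, all keys $u$ satisfy
$$\Big\|\hat V(u)-\sum_{i:\,u_i=u}v_i\Big\|\le O\Big(\frac1\eps\sqrt{nq\,\big(\ell+\log(2q/\beta)\big)}\Big).$$
\end{lemma}

\begin{proof}
User $i$ draws a uniform $\xi_i\in\{0,1\}^\ell$, which defines signs $\chi_i(u)=(-1)^{\langle\xi_i,u\rangle}$ and an odd function
$$\psi_i(z)=\tfrac\eps3\,\chi_i(u_i)\,\|v_i\|\,\sign\langle z,v_i\rangle.$$
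She draws $g\sim\NNN(0,I_q)$, sets $z_i=g$ with probability $\frac12(1+\psi_i(g))$ and $z_i=-g$ otherwise, and sends $(\xi_i,z_i)$. Given $\xi_i$, the density of $z_i$ with respect to $\NNN(0,I_q)$ is $1+\psi_i\in[1-\frac\eps3,1+\frac\eps3]$. Privacy follows from $\frac{3+\eps}{3-\eps}\le1+\eps\le e^\eps$.

The same density gives $\E[z_i\mid\xi_i]=\kappa\,\chi_i(u_i)\,v_i$, where $\kappa=\frac\eps3\sqrt{2/\pi}$. Also, $\E[\chi_i(u)\chi_i(u_i)]$ is $1$ if $u=u_i$ and $0$ otherwise. Hence $\hat V(u)=\frac1\kappa\sum_i\chi_i(u)z_i$ is unbiased. Each coordinate of $\chi_i(u)z_i$ is a standard Gaussian up to sign, so~\eqref{eq:hoeffding} applies. A union bound over the $q2^\ell$ pairs of a coordinate and a key completes the proof.
\end{proof}

\section{A Random Hierarchy of Cells}

Let $G$ be an $m\times d$ matrix of independent standard Gaussians, and map $x\in\R^d$ to $Gx\bmod1\in[0,1)^m$. A {\em cell of level $j$} is one of the $2^{mj}$ half-open dyadic subcubes of $[0,1)^m$ with side $2^{-j}$. It is the disjoint union of $2^m$ cells of level $j+1$, its {\em children}. We say that $x$ {\em lies in} a cell if its image does. Thus the level-$j$ cell of $x$ is named by the $mj$ bits of $\lfloor2^jGx\rfloor\bmod2^j$, with both operations taken coordinatewise. We measure distances between images by
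$$\rho(x,y)=\frac1m\,\min_{z\in\Z^m}\|G(x-y)-z\|_1,$$
which is symmetric and satisfies the triangle inequality.

\begin{lemma}\label{lem:cells}
For every $G$ and every level $j$:
\begin{enumerate}
\item If $x$ and $y$ lie in the same cell of level $j$, then $\rho(x,y)\le2^{-j}$.
\item For every $c\in\R^d$, the points $x$ with $\rho(x,c)\le2^{-j}$ lie in at most $12^m$ cells of level $j$.
\end{enumerate}
For every $x,y\in\BBB$ and $D>0$, over the choice of $G$:
\begin{enumerate}\setcounter{enumi}{2}
\item $\E[\rho(x,y)^p]\le\|x-y\|^p$.
\item $\Pr[\,\|x-y\|>D\rho(x,y)\,]\le(6e/D)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 holds because the two images differ by at most $2^{-j}$ in each coordinate.

For Item~2, take $z\in\Z^m$ with $\|2^j(Gx-z)-2^jGc\|_1\le m$. The integer vector $u=\lfloor2^j(Gx-z)\rfloor-\lfloor2^jGc\rfloor$ has $\|u\|_1\le2m$, and it determines the cell of $x$. The number of such vectors is at most $\sum_{u\in\Z^m}2^{2m-\|u\|_1}=4^m\cdot3^m$.

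For the other two items let $\sigma=\|x-y\|$. We may assume $0<\sigma\le2$. The coordinates of $G(x-y)$ are independent $\NNN(0,\sigma^2)$ variables, and $\rho(x,y)$ is at most the average of their absolute values. Item~3 follows by Jensen's inequality.

For Item~4, let $f$ be the density of $\NNN(0,\sigma^2)$. A coordinate reduced modulo~1 into $[-\frac12,\frac12)$ has density
$$\sum_{z\in\Z}f(t+z)\le2f(0)+\int_\R f\le\frac1\sigma+1\le\frac3\sigma,$$
where the first step uses that $f$ is monotone on each side of $0$. The event in question says that the reduced vector falls in the $\ell_1$ ball of radius $m\sigma/D$. This ball has volume $(2m\sigma/D)^m/m!\le(2e\sigma/D)^m$, and the density of the vector is at most $(3/\sigma)^m$.
\end{proof}

\section{Algorithm \texttt{HeaviestCells}}

Fix $0<a\le1$ and $0<\eps\le1$, and assume that $k<n$. The dimension, the number of cells split per level, and the depth are
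$$m=\Big\lceil\frac a5\log_2(2k)\Big\rceil,\qquad N=12^mk,\qquad L=\lceil\log_2n\rceil.$$
For a cell $Q$, let $n_Q$ be the number of input points that lie in $Q$, and let $s_Q\in\R^d$ be their sum.

\begin{center}
\fbox{\parbox{0.94\linewidth}{
{\bf Algorithm \texttt{HeaviestCells}}

\smallskip
{\bf Setting:} User $i\in[n]$ has a point $x_i\in\BBB$.
\begin{enumerate}
\item {\bf\em Projecting:} The server draws $G$ and publishes it.

\item {\bf\em Estimating:} For each level $j\in[L]$ in parallel, run Lemma~\ref{lem:sums} with privacy parameter $\eps/L$. The key of user $i$ is her level-$j$ cell, and her vector is $(1,x_i)/\sqrt2$. After rescaling, this gives estimates $(\hat n_Q,\hat s_Q)$ of $(n_Q,s_Q)$, which the server evaluates only as needed. A negative $\hat n_Q$ is replaced by $0$.

\item {\bf\em Splitting:} Let $A_1$ consist of all cells of level~1. For $j=1,\dots,L-1$, let $T_j$ consist of the $N$ cells of $A_j$ with the largest $\hat n_Q$ (all of $A_j$ if it has fewer), and let $A_{j+1}$ consist of their children. The {\em leaves} are the cells of the sets $A_j\setminus T_j$ and of $A_L$.

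\item {\bf\em Output:} For each leaf $Q$, let $y_Q$ minimize $\|\hat n_Q\,y-\hat s_Q\|$ over $y\in\BBB$. Let $\hat B$ consist of the points $y_Q$ with weights $\hat n_Q$. Return the centers $K\subseteq\BBB$ that Theorem~\ref{thm:nonprivate} gives for $\hat B$.
\end{enumerate}
}}
\end{center}

The users speak only in Step~2, so the algorithm has one round and is $\eps$-LDP. The leaves partition $[0,1)^m$. Since $24<2^5$, their number is at most
$$M=2^mNL=24^mkL\le48\,k^{1+a}L.$$
The server evaluates at most $M$ cells, and $y_Q$ is the point of $\BBB$ nearest to $\hat s_Q/\hat n_Q$ (or any point, if $\hat n_Q=0$). So the running time is polynomial.

For the utility analysis, fix an optimal set of centers $C^*\subseteq\BBB$. Let $c_i\in C^*$ be nearest to $x_i$, and write $\rho_i=\rho(x_i,c_i)$. Set
$$D=6e\cdot2^{20/a}\qquad\text{and}\qquad\eta=\Theta\Big(\frac1\eps\sqrt{nd}\,\log^2(nd)\Big),$$
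with a sufficiently large absolute constant in $\eta$.

\begin{center}
\fbox{\parbox{0.94\linewidth}{
{\bf Event \texttt{GOOD} (over Steps 1 and 2):}
\begin{enumerate}
\item $\|c-c'\|\le D\rho(c,c')$ for all $c,c'\in C^*$.
\item $\sum_i\rho_i^p\le10\cdot\OPT$.
\item $|\hat n_Q-n_Q|\le\eta$ and $\|\hat s_Q-s_Q\|\le\eta$ for all cells $Q$ of levels $1,\dots,L$.
\end{enumerate}
}}
\end{center}

\begin{claim}\label{claim:good}
Event \texttt{GOOD} has probability at least $7/10$.
\end{claim}

\begin{proof}
Each item fails with probability at most $1/10$. For the first, Lemma~\ref{lem:cells}(4) and a union bound give $k^2\cdot2^{-20m/a}\le k^2(2k)^{-4}\le1/16$. For the second, use Lemma~\ref{lem:cells}(3) and Markov's inequality. For the third, fix $G$ and apply Lemma~\ref{lem:sums} to each level, with $q=d+1$, $\ell\le mL=O(\log^2n)$ and $\beta=1/(10L)$.
\end{proof}

In the next four claims we assume that \texttt{GOOD} holds, and their proofs are deterministic. The first is the main step. It shows that the points end up in small leaves.

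\begin{claim}\label{claim:sides}
Let $r_i$ be the side length of the leaf in which $x_i$ lies. Then $\sum_ir_i^p\le20\cdot\OPT+2N\eta+1$.
\end{claim}

\begin{proof}
For a set $F$ of cells, write $n(F)=\sum_{Q\in F}n_Q$. Fix a level $j<L$, and let $F_j$ consist of the cells of $A_j$ in which some $x_i$ with $\rho_i\le2^{-j}$ lies. By Lemma~\ref{lem:cells}(2), $|F_j|\le12^mk=N$. Among all sets of at most $N$ cells of $A_j$, the set $T_j$ has the largest estimated count. Hence $n(T_j)\ge n(F_j)-2N\eta$, and
$$|\{i:r_i=2^{-j}\}|=n(A_j)-n(T_j)\le n(A_j\setminus F_j)+2N\eta\le|\{i:\rho_i>2^{-j}\}|+2N\eta.$$
Multiply by $2^{-jp}$ and sum over $1\le j<L$. The points in leaves of level $L$ add at most $n2^{-L}\le1$. Therefore
\[
\sum_ir_i^p\le\sum_i\Big(\sum_{j:\,2^{-j}<\rho_i}2^{-jp}\Big)+2N\eta+1\le2\sum_i\rho_i^p+2N\eta+1.\qedhere
\]
\end{proof}

We now return to $\R^d$. For a leaf $Q$, let $\mu_Q=s_Q/n_Q\in\BBB$ be the mean of its input points, with $\mu_Q=0$ if there are none. Write $Q(i)$ for the leaf of $x_i$. The next claim is Condition~2 from the introduction.

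\begin{claim}\label{claim:means}
Let $\Delta=\sum_i\|x_i-\mu_{Q(i)}\|^p$. Then $\Delta\le O(D^p)\cdot(\OPT+N\eta)$.
\end{claim}

\begin{proof}
Let $e_i=\|x_i-c_i\|+D\rho_i$, so that $\sum_ie_i^p\le22D^p\cdot\OPT$. If $Q(h)=Q(i)$, then Lemma~\ref{lem:cells}(1) gives $\rho(c_i,c_h)\le\rho_i+r_i+\rho_h$, and so
$$\|x_i-x_h\|\le\|x_i-c_i\|+D\rho(c_i,c_h)+\|c_h-x_h\|\le e_i+e_h+Dr_i.$$
By convexity, $\|x_i-\mu_{Q(i)}\|^p$ is at most the average of $3(e_i^p+e_h^p+D^pr_i^p)$ over all $h$ with $Q(h)=Q(i)$. Summing over $i$ gives $\Delta\le6\sum_ie_i^p+3D^p\sum_ir_i^p$. Now apply Claim~\ref{claim:sides}.
\end{proof}

Let $B$ consist of the true means $\mu_Q$ of the leaves, with the true weights $n_Q$. Since there are few leaves, we can compare $B$ and $\hat B$ one leaf at a time.

\begin{claim}\label{claim:noise}
For every set of centers $C\subseteq\BBB$, we have $|\cost_{\hat B}(C)-\cost_B(C)|\le20M\eta$.
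\end{claim}

\begin{proof}
Fix a leaf $Q$. As $n_Q\mu_Q=s_Q$ and $\|\mu_Q\|\le1$, we have $\|\hat n_Q\mu_Q-\hat s_Q\|\le2\eta$. The minimizer $y_Q$ satisfies the same bound, so $\hat n_Q\|y_Q-\mu_Q\|\le4\eta$. On $\BBB$, the function $\phi=\dist(\cdot,C)^p$ is $4$-Lipschitz and takes values in $[0,4]$. Thus
$$|\hat n_Q\,\phi(y_Q)-n_Q\,\phi(\mu_Q)|\le4\hat n_Q\|y_Q-\mu_Q\|+4|\hat n_Q-n_Q|\le20\eta.$$
Sum this over the leaves.
\end{proof}

\begin{claim}\label{claim:output}
The output $K$ satisfies $\cost_S(K)\le2^{O(1/a)}\cdot(\OPT+M\eta)$.
\end{claim}

\begin{proof}
For all $x,y$ and $C$, we have $\dist(x,C)^p\le2\|x-y\|^p+2\,\dist(y,C)^p$. Applying this to the pairs $x_i,\mu_{Q(i)}$ in both orders gives
$$\cost_S(K)\le2\Delta+2\,\cost_B(K)\qquad\text{and}\qquad\cost_B(C^*)\le2\Delta+2\cdot\OPT.$$
By Theorem~\ref{thm:nonprivate} and two uses of Claim~\ref{claim:noise},
$$\cost_B(K)\le\gamma\cdot\cost_{\hat B}(C^*)+20M\eta\le\gamma\cdot\cost_B(C^*)+40\gamma M\eta.$$
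Hence $\cost_S(K)\le O(\Delta+\OPT+M\eta)$. Claim~\ref{claim:means} finishes the proof, since $N\le M$ and $D^p=2^{O(1/a)}$.
\end{proof}

Claims~\ref{claim:good} and~\ref{claim:output} give the one-round guarantee in Table~\ref{tbl}. A second round, which picks the best of several runs, makes the failure probability as small as we wish.

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$ and $0<a,\eps,\beta\le1$. There is a two-round, polynomial-time $\eps$-LDP algorithm with the following guarantee. For every database $S$ of $n$ points in $\R^d$ of norm at most $\Lambda$, with probability at least $1-\beta$ it returns $k$ centers $K$ such that
$$\cost_S(K)\le2^{O(1/a)}\cdot\left(\OPT_S(k)+\frac{k^{1+a}\sqrt{nd}\;\Lambda^p}{\eps}\cdot\log^3(2nd)\cdot\log^{3/2}\frac2\beta\right).$$
In particular, for every constant $a>0$ and every $\delta\ge0$, we obtain an $(\eps,\delta)$-LDP algorithm with
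$$\cost_S(K)\le O(1)\cdot\OPT_S(k)+\tilde O\bigg(\frac{k\sqrt d\,\Lambda^p}{\eps}\cdot n^{1/2+a}\bigg).$$
\end{theorem}

\begin{proof}
By scaling, assume $\Lambda=1$. If $k\ge n$, then any centers in $\BBB$ cost at most $4n\le4k$, and both bounds hold. So assume $k<n$. The second bound then follows from the first.

Let $R=\lceil\log_2(2/\beta)\rceil$. In the first round, run $R$ independent copies of \texttt{HeaviestCells}, each with privacy parameter $\eps/(2R)$, and call their outputs $K_1,\dots,K_R$. By Claims~\ref{claim:good} and~\ref{claim:output}, except with probability $2^{-R}\le\beta/2$, some $K_t$ has cost at most
$$2^{O(1/a)}\cdot\Big(\OPT+\frac R\eps\,k^{1+a}\sqrt{nd}\,\log^3(nd)\Big).$$
In the second round, estimate each $\cost_S(K_t)$ by Lemma~\ref{lem:sums}, with a single key, the scalars $v_i=\min\{1,\dist(x_i,K_t)^p/4\}$, privacy parameter $\eps/(2R)$ and failure probability $\beta/(2R)$. The truncation at~1 has no effect when $K_t\subseteq\BBB$; it only protects the users from a dishonest server. Except with probability $\beta/2$, all $R$ estimates have error $O(R^{3/2}\sqrt n/\eps)$. Return the set with the smallest estimate. Its cost exceeds that of the best $K_t$ by at most twice this error. By composition, the two rounds together are $\eps$-LDP.
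\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bassily et~al.(2017)]{BNST17}
R.~Bassily, K.~Nissim, U.~Stemmer, and A.~Thakurta. Practical locally private heavy hitters. In {\em NeurIPS}, 2017.

\bibitem[Chang and Kamath(2021)]{CK21}
A.~Chang and P.~Kamath. Practical differentially private clustering. Google Research Blog, 2021.

\bibitem[Chang et~al.(2021)]{CGKM21}
A.~Chang, B.~Ghazi, R.~Kumar, and P.~Manurangsi. Locally private $k$-means in one round. In {\em ICML}, 2021. arXiv:2104.09734.

\bibitem[Chaturvedi et~al.(2022)]{CJN22}
A.~Chaturvedi, M.~Jones, and H.~L. Nguyen. Locally private $k$-means clustering with constant multiplicative approximation and near-optimal additive error. In {\em AAAI}, 2022. arXiv:2105.15007.

\bibitem[Cohen et~al.(2015)]{CEMMP15}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In {\em STOC}, 2015. arXiv:1410.6801.

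\bibitem[Duchi et~al.(2013)]{DJW13}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright. Local privacy and statistical minimax rates. In {\em FOCS}, 2013.

\bibitem[Dupr\'e~la~Tour et~al.(2024)]{DHS24}
M.~Dupr\'e~la~Tour, M.~Henzinger, and D.~Saulpic. Making old things new: A unified algorithm for differentially private clustering. In {\em ICML}, 2024. arXiv:2406.11649.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem[Ghazi et~al.(2023)]{GHK23}
B.~Ghazi, J.~He, K.~Kohlhoff, R.~Kumar, P.~Manurangsi, V.~Navalpakkam, and N.~Valliappan. Differentially private heatmaps. In {\em AAAI}, 2023. arXiv:2211.13454.

\bibitem[Indyk and Motwani(1998)]{IM98}
P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In {\em STOC}, 1998.

\bibitem[Indyk and Price(2011)]{IP11}
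P.~Indyk and E.~Price. $K$-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In {\em STOC}, 2011. arXiv:1104.4674.

\bibitem[Jain and Vazirani(2001)]{JV01}
K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. {\em J. ACM}, 48(2), 2001.

\bibitem[Kaplan and Stemmer(2018)]{KS18}
H.~Kaplan and U.~Stemmer. Differentially private $k$-means with constant multiplicative error. In {\em NeurIPS}, 2018. arXiv:1804.08001.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J. Comput.}, 40(3), 2011.

\bibitem[Makarychev et~al.(2019)]{MMR19}
K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. In {\em STOC}, 2019. arXiv:1811.03195.

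\bibitem[Matou\v{s}ek(1990)]{Mat90}
J.~Matou\v{s}ek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. {\em Comment. Math. Univ. Carolinae}, 31(3), 1990.

\bibitem[Mettu and Plaxton(2003)]{MP03}
R.~R. Mettu and C.~G. Plaxton. The online median problem. {\em SIAM J. Comput.}, 32(3), 2003.

\bibitem[Nissim and Stemmer(2018)]{NS18}
K.~Nissim and U.~Stemmer. Clustering algorithms for the centralized and local models. In {\em ALT}, 2018. arXiv:1707.04766.

\bibitem[Stemmer(2021)]{Stemmer21}
U.~Stemmer. Locally private $k$-means clustering. {\em J. Mach. Learn. Res.}, 22, 2021. arXiv:1907.02513.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
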